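# Uniformity testing when you have the source code but not the memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne, Kothari and O'Donnell showed that $O(\min\{d^{1/3}/\varepsilon^{4/3},\,d^{1/2}/\varepsilon\})$ uses of the source code of a distribution on $[d]$ suffice to test whether it is uniform or $\varepsilon$-far from uniform. Their faster tester stores about as many samples as it makes queries. We determine how many uses are needed with only $S$ qubits of workspace. Up to logarithmic factors, the answer is
$$\min\Big\{\frac{d^{1/2}}{\varepsilon},\ \max\Big\{\frac{d^{1/2}}{S^{1/2}\varepsilon^{2}},\ \frac{d^{1/3}}{\varepsilon^{4/3}}\Big\}\Big\}.$$
The lower bound holds for arbitrary algorithms, including those that measure and discard qubits. In particular, the Brassard–Høyer–Tapp tradeoff $T^2S=\tilde\Theta(d)$ between uses and space is optimal for the collision problem in the source code model, even for the decision version.

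## 1 Introduction

Some quantum speedups need almost no memory, while others seem to need a great deal. Grover search over $d$ items runs in $O(\log d)$ qubits. The collision algorithm of Brassard, Høyer and Tapp [BHT97] improves the birthday bound from $d^{1/2}$ to $d^{1/3}$, but it does so by consulting a table with $d^{1/3}$ entries. When $d$ is the number of possible outputs of a circuit, that table is exponentially large. How much of it is needed is a long-standing question [Aar21].

The same table appears when one tries to verify a sampler. Suppose a circuit is claimed to output the uniform distribution $\mathbf u_d$ on $[d]$. We want to accept if its true output distribution $p$ equals $\mathbf u_d$, and to reject if $d_{\rm TV}(p,\mathbf u_d)>\varepsilon$. From samples alone this takes $\Theta(d^{1/2}/\varepsilon^2)$ draws [Pan08].

Canonne, Kothari and O'Donnell [CKO24], improving on [BHH11, CFMdW10], showed that $O(d^{1/3}/\varepsilon^{4/3})$ runs suffice if the circuit can be run coherently, forwards and backwards. Their tester begins by storing $\Theta(d^{1/3}/\varepsilon^{4/3})$ samples. A second tester, with complexity $O(d^{1/2}/\varepsilon)$ [LWL24, CKO24], needs no table of samples. Can one have the speed of the first with the memory of the second?

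**Having the code, but little memory.** As in [CKO24], a *use of the code* is a black-box call to a unitary that prepares a sample from $p$, possibly with garbage, or to its inverse. The *workspace* is all the memory, classical or quantum, beyond the register on which the code acts. Our main theorem gives the whole tradeoff between these resources.

**Theorem 1.** *Let $d\ge2$, $0<\varepsilon\le1/4$ and $S\ge1$, and put*
$$T^\star=\min\Big\{\frac{d^{1/2}}{\varepsilon},\ \max\Big\{\frac{d^{1/2}}{S^{1/2}\varepsilon^{2}},\ \frac{d^{1/3}}{\varepsilon^{4/3}}\Big\}\Big\}.$$
*Consider algorithms with $S$ qubits of workspace that distinguish $p=\mathbf u_d$ from $d_{\rm TV}(p,\mathbf u_d)>\varepsilon$ with probability at least $2/3$.*

1. *Every such algorithm uses the code $\Omega(T^\star/\log^4(d/\varepsilon))$ times. This holds even for codes on $O(\log^2(d/\varepsilon))$ qubits.*
2. *If $S\ge C\log(d/\varepsilon)$ for a suitable constant $C$, then $O(T^\star\log d)$ uses suffice.*

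The lower bound is our contribution. The upper bound comes from giving the two phases of the tester in [CKO24] unequal lengths, a possibility that paper mentions for classical testers. Table 1 compares the result with earlier work. Up to logarithmic factors, the first $1/\varepsilon^2$ qubits buy nothing, and the full speedup of [CKO24] needs all the memory that their tester uses.

| Reference | Uses of the code | Workspace |
|---|---|---|
| [LWL24, CKO24] | $O(d^{1/2}/\varepsilon)$ | no table of samples |
| [CKO24] | $O(d^{1/3}/\varepsilon^{4/3})$ | $\tilde O(d^{1/3}/\varepsilon^{4/3})$ |
| [CFMdW10], via [AS04] | $\Omega(d^{1/3})$ | any |
| [CWZ25] | $\Omega(d^{1/4}/\varepsilon)$ | any |
| **This work** | $\tilde\Theta(d^{1/2}/\varepsilon)$ | $S\le1/\varepsilon^2$ |
| **This work** | $\tilde\Theta(d^{1/2}/(S^{1/2}\varepsilon^2))$ | $1/\varepsilon^2\le S\le d^{1/3}/\varepsilon^{4/3}$ |
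| **This work** | $\tilde\Theta(d^{1/3}/\varepsilon^{4/3})$ | $S\ge d^{1/3}/\varepsilon^{4/3}$ |

*Table 1: Uniformity testing for $\varepsilon\ge d^{-1/2}$ and $S\ge C\log d$. For smaller $\varepsilon$, we have $T^\star=d^{1/2}/\varepsilon$ for every $S$.*

The case of unlimited $S$ gives the lower bound conjectured in [CKO24], in the source code model and up to logarithmic factors.

**The collision problem.** The same proof applies when the alternative is uniform on half of the domain.

**Corollary 2.** *Let $d$ be even. Suppose an algorithm with $T$ uses of the code and workspace $S$ distinguishes $\mathbf u_d$ from the uniform distributions on $d/2$ elements, with probability at least $2/3$. Then $T^2S=\Omega(d/\log^8d)$.*

This matches [BHT97] along its whole range $\log d\lesssim S\lesssim d^{1/3}$.

Earlier time–space lower bounds concern *finding* collisions with a standard oracle, called the quantum string oracle in [CKO24]. Hamoudi and Magniez [HM23] treat the task of finding many collisions. For one collision, Magniez and Zur [MZ26] prove the tight tradeoff for label-symmetric algorithms, and [Fast26] proves $T^{5/2}S=\Omega(d)$ for general algorithms. Hao, Huang and Liu [HHL26] prove a tradeoff for a nested collision problem, and Gao, Ji and Xie [GJX26] for a decision problem built from it.

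Corollary 2 is tight, makes no symmetry assumption, and concerns a one-bit output. On the other hand, a string oracle is a special and more helpful kind of code. Our results do not settle the tradeoff for string oracles.

**Identity testing.** Goldreich's reduction [Gol16] turns testing identity to a known $q$ into uniformity testing, by applying a fixed stochastic map from $[d]$ to a domain of size $O(d)$ (see the appendix of [CKO24]). Appending that map to a code costs $O(\log d)$ qubits. So Theorem 1 also describes identity testing, in the worst case over a hard-wired $q$.

**A more general result.** We derive Theorem 1 from a statement about all space-bounded algorithms. For each $p$ we define a random code, and we let $P(p)$ be the algorithm's average acceptance probability on it.

**Theorem 3 (informal).** *For an algorithm with $T$ uses and workspace $S$, and for every distribution $p$, the matrix $\big(p_xp_{x'}\,\partial_x\partial_{x'}P(p)\big)_{x,x'}$ has trace norm*
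$$\tilde O\Big(T\sqrt{\min\{S,T\}\,\|p\|_\infty}+T^2\|p\|_\infty\Big).$$

## 2 Technical overview of the proof

Our hard code attaches a long tag $g$ to each outcome $x$, and gives each pair $(x,g)$ an independent random phase. Following Zhandry's recording method [Zha19], we view the phases in the Fourier basis. They then form a *record* of the samples that have been created and not undone. Let $N_x$ be the number of recorded samples with label $x$.

Moving $p$ away from uniform along a martingale reduces the lower bound to a bound on the second derivatives of $P$. This step follows [CHHL19, RT19, Wu22], with the diffusion of stochastic localization [Eld13]. The second derivatives can be written in terms of the counts $N_x$. They are roughly at most $(T/\sqrt d)\,\|N\|_2$, and $\|N\|_2$ is roughly at most $\sqrt T+T/\sqrt d$. This handles unlimited memory.

We would like to replace $\sqrt T$ by $\sqrt S$. The difficulty is that a small algorithm can have a long record, because discarded samples stay in it. Nor can those samples be ignored: $O(\log d)$ qubits can hold a superposition of all their labels. We overcome this in two steps.

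* **Localization.** An operator built from queries, whose input and output both fit in the memory, can hardly change the record in more than $S$ places. Removing a sample that the operator did not create amounts to guessing a random state, which has tiny amplitude. Adding a sample is the time reverse of removing one, and reversing time costs only a factor of the memory's dimension. High powers of the operator are of the same kind, so they have the same short range. Its norm can therefore be computed on small balls of records.

* **Matrix concentration.** On such a ball, the main term becomes a matrix $\sum_xN_x\tilde B_x$ of dimension $2^{\tilde O(S)}$. The algorithm influences the coefficients $N_x$, so they are not independent. We show that it cannot make this matrix large quickly, using the potential function of Ahlswede and Winter [AW02].

The message of the first step resembles that of [MZ26], where label symmetry limits the number of database entries that $S$ qubits can retain. Paying for the memory's dimension and absorbing the cost in a high power is familiar from [KSW07, Liu23]. Computing norms on balls is known in coarse geometry as operator norm localization [CTWY08]. Our tail bounds use exponential weights, as in the multiplicative adversary method [Spa08].

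### 2.1 Heuristic calculations

Here is an informal explanation of the formula for $T^\star$. Suppose each $p_x$ equals $(1\pm\varepsilon)/d$, and we store $S$ samples. A new sample hits the table with probability about $S/d$ under uniformity, and about $(1+\varepsilon^2)S/d$ otherwise. Amplitude estimation sees the difference after $\sqrt{d/S}/\varepsilon^2$ uses. This is, up to logarithms, the square root of the sample complexity of the classical streaming tester of [DGKR19]. It beats $\sqrt d/\varepsilon$ once $S>1/\varepsilon^2$. Filling the table becomes the bottleneck once $S>d^{1/3}/\varepsilon^{4/3}$.

In the other direction, Theorem 3 suggests that a random perturbation of relative size $\varepsilon$ changes $P$ by at most about $\varepsilon^2(T\sqrt{\min\{S,T\}/d}+T^2/d)$. This reaches a constant when $T\approx T^\star$.

## 3 Preliminaries

### 3.1 Norms

Logarithms written $\log$ are binary, and implied constants are absolute. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. A contraction is an operator of norm at most $1$. For families of vectors and operators indexed by $x\in[d]$, put
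$$\|(\Theta_x)_x\|=\Big(\sum_x\|\Theta_x\|^2\Big)^{1/2},\quad \operatorname{col}(B)=\Big\|\sum_xB_x^\dagger B_x\Big\|^{1/2},\quad \operatorname{row}(B)=\Big\|\sum_xB_xB_x^\dagger\Big\|^{1/2}.$$
Since $\operatorname{col}(B)$ is the norm of the stacked operator $\sum_x|x\rangle\otimes B_x$, it obeys the triangle inequality. It does not increase when all the $B_x$ are multiplied on either side by one contraction. Nor does it increase when $B_x$ is replaced by $\sum_{x'}c_{xx'}B_{x'}$ with $\|c\|\le1$. Also $\|\sum_xA_xB_x\|\le\operatorname{row}(A)\operatorname{col}(B)$.

### 3.2 Access and memory model

A *code* for $p$ is a unitary $U$ on $w$ qubits with $U|0^w\rangle=\sum_x\sqrt{p_x}\,|x\rangle|\phi_x\rangle$ for some unit vectors $|\phi_x\rangle$.

The memory $\mathcal M$ of an algorithm consists of the $w$-qubit code register and $S$ further qubits. The algorithm starts in a fixed state and performs $T$ steps. Each step applies $U$ or $U^\dagger$, controlled on a workspace qubit, and then an arbitrary channel on $\mathcal M$. The channel may depend on the step but not on $U$. The algorithm ends with a two-outcome measurement.

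Measurements and resets are thus allowed, but remembered outcomes occupy workspace. Our lower bound also allows a free read-only random string, because it bounds the advantage between two fixed distributions over codes.

### 3.3 The hard codes

Fix an integer $L$, and put
$$\Gamma=2^L,\qquad K=\Gamma^{160L},\qquad w=\lceil\log d\rceil+160L^2+1.$$
For $y=(x,g)\in\mathcal Y=[d]\times[K]$, let $|y\rangle=|x,g,1\rangle$. Let $|\bot\rangle=|0^w\rangle$. Draw independent uniform phases $z_y$ on the unit circle, and set
$$\psi_y=\sqrt{p_x/K}\,z_y,\qquad|\psi\rangle=\sum_y\psi_y|y\rangle,\qquad|\xi\rangle=|\bot\rangle-|\psi\rangle,\qquad U=I-|\xi\rangle\langle\xi|.$$
Then $U=U^\dagger$ is a reflection with $U|\bot\rangle=|\psi\rangle$, so it is a code for $p$. A use of this code, or *query*, is the operator
$$O=I-|\xi\rangle\langle\xi|\otimes|1\rangle\langle1|,\tag{1}$$
where the last factor acts on the control qubit.

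Substituting (1) for every query and its adjoint expresses the acceptance probability as a polynomial $\mathrm{Acc}$ in the variables $\psi_y,\bar\psi_y$. Averaging over $z$ leaves only the monomials in $|\psi_y|^2=p_x/K$. So $P(p)=\mathbb E_z\mathrm{Acc}$ is a real polynomial in $p_1,\dots,p_d$. Define
$$H(p)_{xx'}=p_xp_{x'}\,\partial_x\partial_{x'}P(p).$$

### 3.4 Amplitude estimation

The upper bound uses [BHMT02, Theorem 12]. Suppose a unitary circuit outputs $1$ with probability $\alpha$. With $O(m)$ uses of it and $O(\log m)$ extra qubits, one can estimate $\alpha$ to within $2\pi\sqrt\alpha/m+\pi^2/m^2$ with probability at least $8/\pi^2$. Taking a median makes the failure probability any desired constant.

## 4 From Second Derivatives to the Lower Bound

The formal version of Theorem 3 is as follows. It is proved in Sections 5 and 6.

**Theorem 4.** *Suppose $\Gamma\ge2^{40}\max\{d,T\}$. For every algorithm with $T$ uses and workspace $S$, and every distribution $p$, writing $\gamma=\|p\|_\infty^{1/2}$,*
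$$\|H(p)\|_{\rm tr}=O\Big(L^3\,\gamma T\,\big(\sqrt{\min\{S,T\}}+\gamma T\big)\Big).$$

We apply it to Paninski's family [Pan08]. Let $k=\lfloor d/2\rfloor$ and $0<a\le1$. For $\theta\in[-1,1]^k$, put $p^\theta_{2i-1}=(1+a\theta_i)/d$ and $p^\theta_{2i}=(1-a\theta_i)/d$. If $d$ is odd, put $p^\theta_d=1/d$.

**Proposition 5.** *Under the hypotheses of Theorem 4, for uniformly random $\zeta\in\{\pm1\}^k$,*
$$\big|\mathbb E_\zeta P(p^\zeta)-P(\mathbf u_d)\big|\le O(a^2L^4)\Big(T\sqrt{\min\{S,T\}/d}+T^2/d\Big)+1/\Gamma.$$

*Proof.* Start from $\theta(0)=0$ and run $d\theta_i=(1-\theta_i^2)\,db_i$, where the $b_i$ are independent Brownian motions. The coefficient is Lipschitz on $[-1,1]$ and vanishes at $\pm1$, so the process stays in $(-1,1)^k$. By Itô's formula,
$$\frac{d}{d\tau}\mathbb E\,P(p^{\theta(\tau)})=\frac{a^2}2\,\mathbb E\sum_if_i^{\mathsf T}H(p^{\theta(\tau)})f_i.$$
Here $f_i$ is supported on $\{2i-1,2i\}$, with entries $\pm(1-\theta_i^2)/(1\pm a\theta_i)$. These entries have absolute value at most $2$, so $\|\sum_if_if_i^{\mathsf T}\|\le8$. Hence the derivative has absolute value at most $4a^2\sup_\theta\|H(p^\theta)\|_{\rm tr}$. Integrating up to $\tau=8L$, with $\gamma^2\le2/d$, gives the first term.

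It remains to round $\theta(\tau)$ to its sign vector $\zeta$, which is uniform by symmetry. By Itô's formula, $e^{\tau/2}\sqrt{1-\theta_i^2}$ is a nonnegative local martingale. Hence $\mathbb E(1-|\theta_i(\tau)|)\le e^{-\tau/2}$. With the same phases $z$, the states $\psi,\psi'$ for the two distributions satisfy
$$\mathbb E\|\psi-\psi'\|^2\le\mathbb E\|p^{\theta(\tau)}-p^\zeta\|_1\le e^{-\tau/2}.$$
The two queries differ by at most $2\sqrt2\,\|\psi-\psi'\|$ in norm. So rounding changes the acceptance probability by at most $6Te^{-\tau/4}\le1/\Gamma$ on average. ∎

*Proof of Theorem 1(1).* We may assume $T\le\sqrt d/\varepsilon$. Take $L=\lceil\log(d/\varepsilon)\rceil+40$ and $a=4\varepsilon$. Each $p^\zeta$ is at distance $ak/d\ge a/3>\varepsilon$ from uniform, so the left side in Proposition 5 is at least $1/3$. Therefore
$$\varepsilon^2L^4T^2/d=\Omega(1)\qquad\text{or}\qquad\varepsilon^2L^4T\sqrt{\min\{S,T\}/d}=\Omega(1).$$
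The first case gives $T=\Omega(L^{-2}\sqrt d/\varepsilon)$. The second gives both $T=\Omega(L^{-4}\sqrt{d/S}/\varepsilon^2)$ and $T=\Omega(L^{-8/3}d^{1/3}/\varepsilon^{4/3})$. ∎

Corollary 2 follows in the same way with $a=1$, since each $p^\zeta$ is then uniform on $d/2$ elements.

## 5 Second Derivatives in the Large Memory Regime

This section proves Theorem 4 with $\sqrt T$ in place of $\sqrt{\min\{S,T\}}$. Nothing in it restricts $S$. Fix $p$ and $\gamma=\|p\|_\infty^{1/2}$.

### 5.1 Records

Let $\mathcal F$ be the space of square-integrable functions of $z$. It has the orthonormal basis $|n\rangle=\prod_yz_y^{n_y}$, indexed by *records* $n\in\mathbb Z^{\mathcal Y}$. Put $|n|=\sum_y|n_y|$ and $N_x(n)=\sum_gn_{x,g}$, and let $N(n)\in\mathbb Z^d$ be the vector of these counts. Functions of the record are also regarded as diagonal operators.

A vector in a space $\mathcal H$ that depends on $z$ is a vector in $\mathcal H\otimes\mathcal F$, and inner products there include the average over $z$. All our vectors are supported on finitely many records. An operator that depends on $z$ acts by multiplication. Such *multiplication operators* commute with all translations of the record.

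In this basis,
$$O=I-\sum_n|\xi_n\rangle\langle\xi_n|\otimes|1\rangle\langle1|,\qquad|\xi_n\rangle=|\bot,n\rangle-\sum_{y=(x,g)}\sqrt{p_x/K}\,|y,n+e_y\rangle.\tag{2}$$
The vectors $\xi_n$ have disjoint supports. A query raises at most one coordinate of the record by one, and lowers at most one coordinate by one.

**Definition 6.** A *$t$-query operator* is a product of at most $t$ queries and any number of contractions of the form $\sum_nC(N(n))\otimes|n\rangle\langle n|$. The maps $C(\cdot)$ may go between spaces of any finite dimension.

Query counts add under products and are unchanged by adjoints. An average of $t$-query operators with the same input and output spaces is again a $t$-query operator. To see this, pad them with queries whose control is off, take their direct sum, and put the uniform superposition over the summands on both sides.

**Lemma 7.** *Let $G$ be a $t$-query operator.*

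*(a) Suppose $\Phi:\mathbb Z^{\mathcal Y}\to\mathbb R$ satisfies, for every $n$,*
$$\sum_{y=(x,g)}\frac{p_x}K\big(e^{|\Phi(n+e_y)-\Phi(n)|}-1\big)^2\le\eta^2.$$
*Then $\|e^\Phi Gu\|\le e^{3t\eta}\|e^\Phi u\|$ for every $u$.*

*(b) Suppose $\Phi$ depends only on $N$, and its increments $\delta_x=\Phi(N+e_x)-\Phi(N)$ always satisfy $\|\delta\|_\infty\le1$ and $\|\delta\|_2\le\sigma$. Let $u$ be a unit vector supported on $\{\Phi\le\Phi_0\}$. Then the part of $Gu$ on $\{\Phi>\Phi_0+6t\gamma\sigma+20L\}$ has norm at most $\Gamma^{-20}$.*

*Proof.* The contractions commute with $e^\Phi$. Conjugating (2) by $e^\Phi$ replaces $|\xi_n\rangle\langle\xi_n|$ by $|\xi_n^+\rangle\langle\xi_n^-|$, where $\xi_n^\pm=e^{\pm(\Phi-\Phi(n))}\xi_n$. We have $\|\xi_n^\pm-\xi_n\|\le\eta$ and $\|\xi_n\|=\sqrt2$. Hence
$$\|e^\Phi Oe^{-\Phi}\|\le1+2\sqrt2\,\eta+\eta^2\le e^{3\eta},$$
which proves (a). In (b) we may take $\eta=2\gamma\sigma$, and Markov's inequality bounds the norm by $e^{-20L}$. ∎

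Our first application is that large multiplicities are expensive. Define the *excess* of a count vector by
$$\operatorname{exc}(N)=\Big(\sum_x(|N_x|-L)_+^2\Big)^{1/2}.$$

**Lemma 8.** *Let $u$ be a unit vector supported on $\{\|N\|_2\le\rho\}$, and let $G$ be a $3T$-query operator. The part of $Gu$ on $\{\operatorname{exc}(N)>\rho+54\gamma T+21L\}$ has norm at most $\Gamma^{-20}$.*

*Proof.* Let $h(j)=2^{|j|-L}$ for $|j|\le L$ and $h(j)=|j|-L+1$ otherwise. Put $\Phi(N)=(\sum_xh(N_x)^2)^{1/2}$. Then $\operatorname{exc}(N)\le\Phi(N)\le\|N\|_2+1$.

Consecutive values of $h$ differ by at most $1$, and by a factor of at most $2$. So $|\delta_x|\le1$ and
$$|\delta_x|\le\frac{|h(N_x+1)^2-h(N_x)^2|}{\Phi(N)}\le\frac{3h(N_x)}{\Phi(N)}.$$
Apply Lemma 7(b) with $\sigma=3$. ∎

### 5.2 Expanding the second derivatives

Let $D_x=\sum_g\psi_{x,g}\,\partial/\partial\psi_{x,g}$ and $\bar D_x=\sum_g\bar\psi_{x,g}\,\partial/\partial\bar\psi_{x,g}$. Let $E_x$ project onto the span of the vectors $|y\rangle$ with label $x$. For any operator-valued polynomial $F$ in $\psi,\bar\psi$,
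$$D_xF-\bar D_xF=[N_x,F],\qquad(\bar D_xF)^\dagger=D_x(F^\dagger).\tag{3}$$
From (1),
$$\bar D_xO=(O-I)E_x,\qquad D_xO=E_x(O-I),\qquad[N_x,O]=[E_x,O].\tag{4}$$
Thus $\operatorname{row}(\bar DO)\le2$, while $\operatorname{col}(\bar DO)^2=2\|\sum_xE_x|\psi\rangle\langle\psi|E_x\|=2\gamma^2$. If $F$ is a product of $t$ queries and constant contractions, the product rule gives
$$\operatorname{col}(\bar DF)\le2\gamma t.\tag{5}$$

Purify the initial state, and replace each channel by an isometry that outputs a fresh environment register. Then $\mathrm{Acc}$ is an inner product in which $O$ occurs twice for each step, once on each side.

For any polynomial $F$ we have $p_x\partial_x\mathbb E_zF=\mathbb E_z\bar D_xF$. Therefore
$$H_{xx'}=\mathbb E_z\big[\bar D_x\bar D_{x'}\mathrm{Acc}-1_{x=x'}\bar D_x\mathrm{Acc}\big].$$
Also $\bar D_x\bar D_{x'}O=1_{x=x'}\bar D_xO$. So $H_{xx'}$ is a sum over ordered pairs of *distinct* occurrences of $O$, with the first replaced by $\bar D_xO$ and the second by $\bar D_{x'}O$.

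Choose a real symmetric matrix $c$ with $\|c\|\le1$ and $\|H\|_{\rm tr}=\sum_{x,x'}c_{xx'}H_{xx'}$. An ordered pair of occurrences from the same step contributes at most $\operatorname{row}(\bar DO)\operatorname{col}(\bar DO)\le4\gamma$ to this sum.

To group the other pairs, halve the interval of steps recursively. There are at most $L$ levels. Any two distinct steps are separated by exactly one split of an interval into an earlier half $J$ and a later half $J'$. For such a split we use the following notation.

* Put $\ell=|J|+|J'|$ and $\mu=4\gamma\ell$. Note that $\mu\ge1/\Gamma$.
* $\Psi$ is the purified state just before $J$.
* $V$ and $V'$ are the isometries performed during $J$ and $J'$.
* $M'$ is the acceptance operator of the computation after $J'$, and $M=V'^\dagger M'V'$. Both are Hermitian $2T$-query multiplication operators on $\mathcal M\otimes\mathcal F$.

The split contributes $2X$, where
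$$B_x=\sum_{x'}c_{xx'}\big[\bar D_{x'}(V'^\dagger)\,M'V'+V'^\dagger M'(\bar D_{x'}V')\big],$$
$$X=\sum_x\big\langle\Psi,\big[\bar D_x(V^\dagger)\,B_xV+V^\dagger B_x(\bar D_xV)\big]\Psi\big\rangle.$$
The values of $\mu$ on one level sum to at most $4\gamma T$. Consequently,
$$\|H\|_{\rm tr}\le8\gamma T\Big(1+L\max_{\text{splits}}|X|/\mu\Big).\tag{6}$$

By (5), $\operatorname{col}(B)\le\mu$ and $\operatorname{col}(\bar DV)\le\mu$. By (3), $\bar D_x(V^\dagger)=(\bar D_xV)^\dagger+[N_x,V]^\dagger$. So Cauchy–Schwarz gives
$$|X|\le\mu\,\|(B_x^\dagger V\Psi)_x\|+\mu^2+|\langle\Psi,Y\Psi\rangle|,\qquad Y=\sum_x[N_x,V]^\dagger B_xV.\tag{7}$$

We record one formula for each of the two unknown terms. First,
$$B_x^\dagger=\sum_{x'}c_{xx'}\big[D_{x'}M-V'^\dagger(D_{x'}M')V'\big].$$
By (3) and (5), every unit vector $\Theta$ therefore satisfies
$$\|(B_x^\dagger\Theta)_x\|\le\|([N_x,M]\Theta)_x\|+\|([N_x,M']V'\Theta)_x\|+8\gamma T.\tag{8}$$
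Second, for all $u,v$,
$$\langle u,Yv\rangle=\sum_x\langle Vu,N_xB_xVv\rangle-\sum_x\langle VN_xu,B_xVv\rangle.\tag{9}$$

*Proof of Theorem 4 when $S\ge T$.* Let $\Theta$ be obtained from the initial state, whose record is $0$, by a $3T$-query operator. Its records have $|n|\le6T$, so $\|N\|_2\le\sqrt{6LT}+\operatorname{exc}(N)$ on its support. By Lemma 8, $\|(N_x\Theta)_x\|\le R_0$ for some $R_0=O(L\sqrt T+\gamma T)$.

Now (8) gives $\|(B_x^\dagger V\Psi)_x\|\le4R_0+8\gamma T$, and (9) gives $|\langle\Psi,Y\Psi\rangle|\le2R_0\mu$. Substituting in (7) and (6) completes the proof. ∎

## 6 Second Derivatives in the Small Memory Regime

Assume now that $S\le T$, and put
$$s=\lceil(S+w)/L\rceil,\qquad R=100\,(L\sqrt s+\gamma T).$$
Then $\dim\mathcal M\le\Gamma^s$ and $R=O(L^{3/2}\sqrt S+\gamma T)$. The assumption on $\Gamma$ ensures that $d$, $T$, $sL$ and $R$ are all at most $\Gamma/100$. By (6), it suffices to prove that every split satisfies
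$$|X|=O(\sqrt L\,R\mu).\tag{10}$$

### 6.1 Localization

Call an operator *narrow* if its input and output spaces, not counting $\mathcal F$, have dimension at most $\Gamma^{2s}$. Its intermediate spaces are unrestricted.

Write $G_{n',n}$ for the block of $G$ from record $n$ to record $n'$. A query operator commutes with the translations that preserve $N$. So $G_{n+v,n}$ depends only on $v$ and $N(n)$. Put
$$\omega_j(G)=\sup_n\Big(\sum_{|v|=j}\|G_{n+v,n}\|_F^2\Big)^{1/2}.$$

**Lemma 9.** *Every narrow $\Gamma^2$-query operator $G$ satisfies $\sum_{j>s}\Gamma^{4j}\omega_j(G)\le\Gamma^{-10Ls}$.*

*Proof.* Let $t=\Gamma^2$ and $\lambda=K^{1/4}=\Gamma^{40L}$. Write $v^+$ and $v^-$ for the positive and negative parts of $v$. Fix a record $n_0$, and let
$$\Phi(n)=\min\{|(n-n_0)^-|,\,t\}\cdot\ln\lambda.$$
For each $n$, at most $t$ of the increments $\Phi(n+e_y)-\Phi(n)$ are nonzero, and those equal $-\ln\lambda$. So Lemma 7(a) applies with $\eta^2=t\lambda^2/K$, for which $3t\eta\le1$.

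Starting from $n_0$, the operator $G$ reaches only records with $|(n-n_0)^-|\le t$. Summing over a basis of the input space gives
$$\sum_v\lambda^{2|v^-|}\,\|G_{n_0+v,n_0}\|_F^2\le e^2\Gamma^{2s}.\tag{11}$$
Hence the $v$ with $|v|=j$ and $|v^-|\ge j/2$ contribute at most $e^2\Gamma^{2s}\lambda^{-j}$ to $\sum_{|v|=j}\|G_{n_0+v,n_0}\|_F^2$.

The other $v$ have $|v^+|\ge j/2$. Group them by the value of $N(v)$, which gives at most $(2d+1)^j$ groups. For one group, fix $n_1$ with $N(n_1)=N(n_0)+N(v)$. For every $v$ in the group,
$$G_{n_0+v,n_0}=G_{n_1,n_1-v}=\big((G^\dagger)_{n_1-v,n_1}\big)^\dagger.$$
Applying (11) to $G^\dagger$ and $n_1$ shows that this group also contributes at most $e^2\Gamma^{2s}\lambda^{-j}$.

Thus $\omega_j^2\le2e^2\Gamma^{2s}(2d+1)^j\lambda^{-j}$. For $j>s$ this yields $\Gamma^{4j}\omega_j\le\Gamma^{(6-20L)j}\le\Gamma^{-10Lj}$. Now sum over $j>s$. ∎

Call $Z$ *admissible* if $Z/\Gamma^4$ is a narrow $2T$-query operator. For example, a sum of at most $\Gamma^4$ narrow $2T$-query operators is admissible. For a set $A$ of records, $Z|_A$ denotes $Z$ with the projector onto $A$ applied on both sides.

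**Lemma 10 (localization).** *Let $Z$ be admissible and let $\beta\ge1/\Gamma$. Suppose $\|Z|_A\|\le\beta$ for every $\ell_1$-ball $A\subset\mathbb Z^{\mathcal Y}$ of radius $s$. Then $\|Z\Theta\|\le16\beta$ for every unit vector $\Theta$ supported on $\{|n|\le\Gamma\}$. The vector $\Theta$ may include an arbitrary register on which $Z$ does not act.*

*Proof.* Put $\hat Z=Z/\Gamma^4$ and $\hat\beta=\beta/\Gamma^4$. We may assume $\hat\beta\le1$. Let $q=sL$ and $G=(\hat Z^\dagger\hat Z)^q$. This operator and all its partial products are narrow $\Gamma^2$-query operators. Since $\hat\beta\ge\Gamma^{-5}$, the bound in Lemma 9 is at most $\hat\beta^{2q}$.

*Step 1: basis vectors.* Let $u_0$ be a basis vector with record $n$. Obtain $u_1,\dots,u_{2q}$ by applying $\hat Z$ and $\hat Z^\dagger$ alternately. By Lemma 9, the part of each $u_i$ outside the ball of radius $s$ about $n$ has norm at most $\hat\beta^{2q}$. So $\|u_{i+1}\|\le\hat\beta\|u_i\|+2\hat\beta^{2q}$, and hence $\|Gu_0\|\le(1+4q)\hat\beta^{2q}$. It follows that
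$$\omega_j(G)\le\Gamma^s(1+4q)\hat\beta^{2q}\quad\text{for all }j.\tag{12}$$

*Step 2: superpositions.* We claim that
$$\langle\Theta,G\Theta\rangle\le\sum_{j\ge0}\Gamma^{4j}\omega_j(G).\tag{13}$$
Let $\Theta_n$ be the component of $\Theta$ on record $n$. Fix $j$, and consider the pairs $(n,n')$ with $|n|,|n'|\le\Gamma$ and $|n-n'|=j$. The *core* of such a pair is the record obtained from $n$ by zeroing the coordinates where $n$ and $n'$ differ.

Let $\mathcal A(b)$ be the set of $n$ with $|n|\le\Gamma$ from which $b$ can be obtained by zeroing at most $j$ coordinates. Both members of a pair with core $b$ lie in $\mathcal A(b)$. We use three counts:

* Each $n$ lies in at most $(\Gamma+1)^j$ of the sets $\mathcal A(b)$.
* On $\mathcal A(b)$, the vector $N$ takes at most $(2d\Gamma+1)^j$ values.
* Given the core $b$ and $v=n'-n$, there are at most $(2\Gamma+1)^j$ choices of $n$, because $n$ agrees with $b$ off the support of $v$.

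Recall that $G_{n+v,n}$ depends only on $v$ and $N(n)$. By the last two counts, the sum of $\|G_{n',n}\|_F^2$ over the pairs with core $b$ is at most $\Gamma^{4j}\omega_j^2$. Cauchy–Schwarz then gives
$$\sum_{\text{pairs with core }b}\|G_{n',n}\|_F\,\|\Theta_n\|\,\|\Theta_{n'}\|\le\Gamma^{2j}\omega_j\sum_{n\in\mathcal A(b)}\|\Theta_n\|^2.$$
Summing over $b$ with the first count, and then over $j$, proves (13).

*Step 3: conclusion.* In (13), use (12) for $j\le s$ and Lemma 9 for $j>s$. With Jensen's inequality, this gives
$$\|\hat Z\Theta\|^{2q}\le\langle\Theta,G\Theta\rangle\le\big((s+1)(1+4q)\Gamma^{5s}+1\big)\hat\beta^{2q}\le\Gamma^{8s}\hat\beta^{2q}=(16\hat\beta)^{2q}.\qquad∎$$

We combine this with the bound on multiplicities. For $\rho\ge R$, define the *window*
$$W(\rho)=\{n:\ |n|\le2s,\ \|N(n)\|_2\le\rho\}.$$
Call a vector *$\rho$-reachable* if it equals $Gu$, where $G$ is a $T$-query operator and $u$ is a unit vector supported on $W(\rho)$. Such vectors are supported on $\{|n|\le\Gamma\}$. All states of the algorithm are $R$-reachable. Since $54\gamma T+21L\le R$, the threshold in Lemma 8 is at most $2\rho$.

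**Corollary 11.** *Let $\rho\ge R$, and let $\Theta$ be $\rho$-reachable.*

*(a) Let $\chi$ project onto $\{N\in\mathcal G\}$, where $\mathcal G\subseteq\{\operatorname{exc}\le2\rho\}$. If $\chi Z\chi$ is admissible, then*
$$\|\chi Z\chi\Theta\|\le16\sup_{n:\,N(n)\in\mathcal G}\big\|Z|_{n+W(5\rho)}\big\|+16/\Gamma.$$

*(b) If $F$ is an admissible multiplication operator, then $\|F\Theta\|\le16\|F|_{W(5\rho)}\|+17/\Gamma$.*

*Proof.* (a) Let $n$ and $n'$ lie in one ball of radius $s$, and suppose both have counts in $\mathcal G$. Clip the entries of $N(n)$ and $N(n')$ to $[-L,L]$. This moves each vector by at most $2\rho$ in $\ell_2$. The clipped vectors differ by at most $2s$ in $\ell_1$ and $2L$ in $\ell_\infty$. Hence
$$\|N(n')-N(n)\|_2\le2\sqrt{Ls}+4\rho\le5\rho.$$
So the part of the ball kept by $\chi$ lies in $n+W(5\rho)$. Apply Lemma 10 to $\chi Z\chi$.

(b) Take $\mathcal G=\{\operatorname{exc}\le2\rho\}$. By Lemma 8, both $\|(I-\chi)F\Theta\|$ and $\|F(I-\chi)\Theta\|$ are at most $\Gamma^{-16}$. Now use (a) and the translation invariance of $F$. ∎

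### 6.2 Matrix concentration for the counts

**Lemma 12.** *Let $\rho\ge R$, $1\le\ell\le T$ and $\mu=4\gamma\ell$. Let $\tilde B_1,\dots,\tilde B_d$ be fixed $m\times m$ matrices with $\operatorname{col}(\tilde B)\le\mu$, $\operatorname{row}(\tilde B)\le\rho$ and $\ln(2m)\le\rho^2$. Let $V$ be an $\ell$-query operator, and let $u$ be a unit vector supported on $W(\rho)$. Then, apart from a part of norm at most $3\Gamma^{-20}$, the vector $Vu$ is supported on records $n$ with*
$$\Big\|\sum_xN_x(n)\tilde B_x\Big\|\le10\sqrt L\,\rho\mu.$$

*Proof.* Put $\kappa=\mu/\rho\le1$ and $\sigma=\rho/\kappa$. We begin with a general claim. Let $A_x$ be Hermitian matrices of dimension at most $2m$, with $\|A_x\|\le1$ and $\|\sum_xA_x^2\|\le\sigma^2$. Let $A(N)$ be either $\sum_xN_xA_x$ or $\sum_x|N_x|A_x$.

*Claim.* If $\lambda_{\max}(A(N))\le\rho^2$ on $W(\rho)$, then the part of $Vu$ on $\{\lambda_{\max}(A(N))>6\rho^2\}$ has norm at most $\Gamma^{-20}$.

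To prove the claim, let $\Phi(N)=\ln\operatorname{tr}e^{A(N)}$, so that $\lambda_{\max}\le\Phi\le\lambda_{\max}+\rho^2$. Raising $N_x$ by one adds $\pm A_x$ to $A(N)$, so $|\delta_x|\le1$. Let $\pi=e^{A(N)}/\operatorname{tr}e^{A(N)}$. Convexity of $\ln\operatorname{tr}\exp$ and the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ give
$$-\operatorname{tr}(\pi|A_x|)\le\delta_x\le\ln\operatorname{tr}(\pi e^{\pm A_x})\le2\operatorname{tr}(\pi|A_x|).$$
Hence $\sum_x\delta_x^2\le4\sum_x\operatorname{tr}(\pi A_x^2)\le4\sigma^2$. Lemma 7(b) applies with threshold
$$2\rho^2+12\ell\gamma\sigma+20L=5\rho^2+20L\le6\rho^2,$$
which proves the claim.

Now let $\Pi_x$ project onto the left singular vectors of $\tilde B_x$ whose singular values exceed $\kappa$. Write $\tilde B_x=\Pi_x\tilde B_x+B_x^<$. Then $\|B_x^<\|\le\kappa$, the row and column norms of $B^<$ are at most those of $\tilde B$, and $\kappa^2\Pi_x\preceq\tilde B_x\tilde B_x^\dagger$.

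*Small singular values.* Apply the claim to $\sum_xN_xA_x$, with
$$A_x=\frac1\kappa\begin{pmatrix}0&B_x^<\\(B_x^<)^\dagger&0\end{pmatrix}.$$
On $W(\rho)$ this sum has norm at most $\|N\|_2\,\mu/\kappa\le\rho^2$. So outside the exceptional part, $\|\sum_xN_xB_x^<\|\le6\rho^2\kappa=6\rho\mu$.

*Large singular values.* Apply the claim to $\sum_x|N_x|\Pi_x$, which has norm at most $2s\le\rho^2$ on $W(\rho)$. Outside the exceptional part, its norm is at most $6\rho^2$. By Lemma 8 we may also assume $\operatorname{exc}(N)\le2\rho$. Since $N_x^2\le2L|N_x|+4(|N_x|-L)_+^2$,
$$\Big\|\sum_xN_x^2\Pi_x\Big\|\le12L\rho^2+16\rho^2\le16L\rho^2.$$
Therefore $\|\sum_xN_x\Pi_x\tilde B_x\|\le4\sqrt L\,\rho\operatorname{col}(\tilde B)\le4\sqrt L\,\rho\mu$. Adding the two bounds proves the lemma. ∎

### 6.3 Completing the proof of Theorem 4

We prove (10) by bounding the terms of (7). The middle term satisfies $\mu^2\le R\mu$.

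**The first term.** Let $F=\sum_x|x\rangle\otimes[N_x,M]$. By (4), $F$ is a sum of at most $4dT$ narrow $2T$-query operators, so it is an admissible multiplication operator. Since $\|N\|_2\le5\rho$ on $W(5\rho)$, we have $\|F|_{W(5\rho)}\|\le10\rho$. The same holds with $M'$ in place of $M$. Corollary 11(b) and (8) now give
$$\|(B_x^\dagger\Theta)_x\|=O(\rho)\quad\text{whenever }\Theta\text{ and }V'\Theta\text{ are }\rho\text{-reachable unit vectors}.\tag{14}$$
Taking $\Theta=V\Psi$ and $\rho=R$ shows that the first term of (7) is $O(R\mu)$.

**The last term.** By (4), each $B_x$ is a sum of at most $4\ell$ query operators, and each $[N_x,V]$ is a sum of at most $2\ell$. The resulting terms of $Y$ act on $\mathcal M\otimes\mathcal F$ and contain at most $2T$ queries each. So $Y$ is an admissible multiplication operator.

By Corollary 11(b), it suffices to show that $|\langle u,Yv\rangle|=O(\sqrt L\,R\mu)$ for unit vectors $u,v$ supported on $W(5R)$. The second sum in (9) has absolute value at most $5R\mu$. The first sum is $\langle Vu,ZVv\rangle$, where
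$$Z=\sum_xN_xB_x.$$

Let $\tilde B_x=B_x|_{W(25R)}$. These are finite matrices, of dimension $m\le\Gamma^s(2dK+1)^{2s}$, so $\ln(2m)=O(sL^2)=O(R^2)$. They satisfy $\operatorname{col}(\tilde B)\le\mu$. Applying (14) to unit vectors supported on $W(25R)$ gives $\operatorname{row}(\tilde B)=O(R)$. Hence Lemma 12 applies with $\rho=C_1R$ for an absolute constant $C_1\ge5$.

Define
$$\mathcal G=\Big\{N\in\mathbb Z^d:\ \operatorname{exc}(N)\le10R,\ \ \Big\|\sum_xN_x\tilde B_x\Big\|\le10C_1\sqrt L\,R\mu\Big\},$$
and let $\chi$ be the corresponding projector. By Lemmas 8 and 12, $\chi$ changes each of $Vu$ and $Vv$ by at most $4\Gamma^{-20}$. These vectors are supported on $\{|n|\le\Gamma\}$, and the compression of $Z$ to that set has norm at most $\Gamma\mu$. Thus
$$|\langle Vu,ZVv\rangle|\le\|\chi Z\chi Vv\|+\mu.$$

On $\mathcal G$ we have $|N_x|\le L+10R\le\Gamma$, so $\chi N_x/\Gamma$ is a contraction and $\chi Z\chi$ is admissible.

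Finally, take a record $n$ with $N(n)\in\mathcal G$. The $B_x$ commute with translations. Translating by $-n$ therefore turns $Z|_{n+W(25R)}$ into
$$\sum_xN_x(n)\tilde B_x+\sum_xN_x\tilde B_x,$$
where the $N_x(n)$ are scalars and the $N_x$ are the count operators on $W(25R)$. The first sum has norm $O(\sqrt L\,R\mu)$ by the definition of $\mathcal G$. The second has norm at most $25R\mu$. Corollary 11(a), with $\rho=5R$, now gives $\|\chi Z\chi Vv\|=O(\sqrt L\,R\mu)$.

This proves (10), and with it Theorem 4. ∎

## 7 Algorithms in the Two Memory Regimes

We finish with Theorem 1(2). Both testers below are variants of those in [CKO24]. We include short analyses in order to account for their memory.

**Without a table.** Choose $4$-wise independent signs $\sigma_1,\dots,\sigma_d$, using a seed of $O(\log d)$ bits, and let $\Delta=\sum_x\sigma_x(p_x-1/d)$. If $p$ is uniform, then $\Delta=0$.

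If $p$ is $\varepsilon$-far, then $\mathbb E\Delta^2=\|p-\mathbf u_d\|_2^2>4\varepsilon^2/d$ and $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$. By the Paley–Zygmund inequality, $|\Delta|>\varepsilon/\sqrt d$ with probability at least $3/16$. Amplitude estimation finds $\Delta$ to within $\varepsilon/(3\sqrt d)$. A constant number of repetitions gives a tester with $O(\sqrt d/\varepsilon)$ uses and workspace $O(\log(d/\varepsilon))$.

**With a table.** Let $160/\varepsilon^2\le k\le d$, and put $b=\lceil\log d\rceil+8$ and $\alpha_0=k/(bd)$.

> **Algorithm 1.**
> 1. Draw and store $k$ samples $x_1,\dots,x_k$. Let $X_x$ be the number of them equal to $x$.
> 2. Reject if some $X_x\ge b$.
> 3. Consider the coin that draws $x\sim p$ and outputs $1$ with probability $X_x/b$. Estimate its bias $\alpha$ by amplitude estimation, with $O(1/(\varepsilon^2\sqrt{\alpha_0}))$ uses.
> 4. Accept if and only if the estimate is at most $(1+\varepsilon^2/4)\alpha_0$.

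**Lemma 13.** *Algorithm 1 is correct with probability at least $2/3$. It makes $k+O(\sqrt{d\log d/k}\,/\varepsilon^2)$ uses of the code and needs workspace $O(k\log d)$.*

*Proof.* The resource bounds are immediate. We have $\alpha=\frac1b\sum_tp_{x_t}$. With a suitable constant in Step 3, the estimate has relative error at most $\varepsilon^2/10$ with probability $.99$, whenever $\alpha\ge\alpha_0$.

If $p$ is uniform, Step 2 rejects with probability at most $d/b!\le.01$, and $\alpha=\alpha_0$.

Suppose instead that $p$ is $\varepsilon$-far. Put $r_x=dp_x$ and $f(x)=\min\{r_x,3\}-1$, so that $\alpha/\alpha_0\ge1+\frac1k\sum_tf(x_t)$. Let $\varphi(r)=(r-1)^2$ for $r\le3$ and $\varphi(r)=r+1$ otherwise. Using $\sum_x(r_x-1)=0$ and Cauchy–Schwarz,
$$\nu:=\mathbb E_pf=\frac1d\sum_x\varphi(r_x)\ge\frac1d\sum_x(1-r_x)_+^2\ge\varepsilon^2.$$
Comparing term by term gives $\mathbb E_pf^2\le4\nu$. By Chebyshev's inequality, $\alpha\ge(1+\varepsilon^2/2)\alpha_0$ except with probability $16/(k\nu)\le.1$. In that event an accurate estimate exceeds the threshold. ∎

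*Proof of Theorem 1(2).* Put $T_0=\max\{\sqrt{d/S}/\varepsilon^2,\ d^{1/3}/\varepsilon^{4/3}\}$. For a small constant $c_0$, let
$$k=\big\lfloor\min\{c_0S/\log d,\ d^{1/3}/\varepsilon^{4/3}\}\big\rfloor.$$
If $k\ge160/\varepsilon^2$, then $d\varepsilon^2\ge1$ and so $k\le d$. Algorithm 1 then fits in the workspace and makes $O(T_0\log d)$ uses. Otherwise
$$\sqrt d/\varepsilon=O\big(\sqrt{d/(k+1)}\,/\varepsilon^2\big)=O(T_0\log d),$$
so the tester without a table meets the same bound. That tester is always available, so $O(\min\{\sqrt d/\varepsilon,\ T_0\log d\})$ uses suffice. ∎
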